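# Hierarchical Clustering without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Hierarchical Clustering arranges a set of points in a binary tree, and Dasgupta's objective [Das16] measures how well such a tree keeps similar points together. For Euclidean data the similarities come from a kernel, usually a Gaussian with a bandwidth chosen by the user. Herold [Her21] studies this problem on the line. His experiments fix one bandwidth, but his proof that four points have a laminar optimum compares trees using only the monotonicity of the kernel. This suggests our question: **how close to optimal can a single tree be for all kernels at once?**

We show that on the line the answer is a factor of $\Theta(\log n)$. A deterministic $O(n\log n)$-time algorithm achieves this factor for all kernels simultaneously. On some inputs no tree does better, even if the kernel is known to be Gaussian and its bandwidth is known to within one percent. Table 1 lists the results.

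| What is known about the kernel $f$ | Best possible factor | Theorems |
|---|---|---|
| nothing but monotonicity | $\Theta(\log n)$ | 5, 12 |
| it is one of two specific kernels | $\Theta(\log n)$ | 5, 12 |
| its shape but not its bandwidth; tail $O(x^{-\alpha})$, $\alpha>2$ | $\Theta(\log n)$ | 6, 12 |
| Gaussian, bandwidth in a given interval of positive length | $\Theta(\log n)$ | 7, 12 |
| $x^\alpha f(x)$ is non-decreasing, $\alpha<2$ | $\Theta(1)$ | 13 |
| it is one of two specific kernels; points in the plane | $\Omega(n^{1/6})$ | 8 |

Tab. 1

The closest earlier result is due to Charikar, Chatziafratis, Niazadeh and Yaroslavtsev [CCNY19]. Their Random Cut algorithm ignores the kernel, and on the line it is a $1/2$-approximation in expectation for the dual maximization objective $\mathcal F^+$. The two objectives have the same optimal trees, but approximation factors do not transfer between them. Work on comparison-based clustering also avoids numerical similarities, but it studies planted models [GPL19] or other objectives [MPG23]. We know of no earlier study of our question for Dasgupta's objective.

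Section 3 proves the lower bounds. They hold for all trees, laminar or not, and for unlimited running time. Section 4 gives the algorithm.

## 2 Definitions

The input is a set $V$ of $n\ge2$ real numbers, except in Section 3.5. A *kernel* is a non-increasing function $f\colon\mathbb R_{\ge0}\to[0,1]$. A *tree* $\mathcal T$ is a rooted binary tree with leaf set $V$. The leaves below a node form a *cluster*, and $T(u,v)$ is the smallest cluster containing $u$ and $v$. The tree is *laminar* if every cluster consists of consecutive points. Dasgupta's objective, which we call the *cost*, is

$$\mathcal F^-_f(\mathcal T)=\sum_{\{u,v\}\subseteq V}f(|u-v|)\,|T(u,v)|.$$

Its minimum is $\mathrm{OPT}_f$. The *weight* of a cut is the sum of $f(|u-v|)$ over the pairs it separates. The cost of a tree is the sum, over its clusters $S$, of $|S|$ times the weight of the cut that splits $S$.

Let $\mathcal K$ be a family of kernels. A tree is *$\rho$-universal* for $\mathcal K$ if

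$$\mathcal F^-_f(\mathcal T)\le\rho\cdot\mathrm{OPT}_f\qquad\text{for all }f\in\mathcal K.$$

The *price* of $\mathcal K$ is the least $\rho$ such that every input with at most $n$ points has a $\rho$-universal tree. Our lower bounds also hold for random trees that satisfy each inequality only in expectation.

The *Gaussian kernel* with bandwidth $\sigma$ is $e^{-x^2/(2\sigma^2)}$. We omit its normalization, which does not affect ratios. The *box kernel* $b_r$ is $1$ on $[0,r]$ and $0$ elsewhere. For $S\subseteq V$ and $v\in S$, let $\deg_r^S(v)$ be the number of other points of $S$ within distance $r$ of $v$, and put

$$\Delta_r(S)=\sum_{v\in S}\deg_r^S(v)^2.$$

## 3 Structural properties of universal trees

### 3.1 Lower bounds for every tree

We begin with three standard tools. The first is the analogue of the degree bound for linear arrangements. The second uses the decomposition into triples from [WW20, CCNY19].

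**Lemma 1.** *For every $r\ge0$ and every kernel $f$,*

$$\mathrm{OPT}_{b_r}\ge\tfrac14\Delta_r(V)\qquad\text{and}\qquad \mathrm{OPT}_f\ge2\sum_{u<v}f(v-u)+2\sum_{u<z<v}f(v-u).$$

*Proof.* Fix a tree and a point $v$ with $d$ other points within distance $r$. The clusters containing $v$ are nested. Hence the $k$-th smallest of the $d$ corresponding values $|T(u,v)|$ exceeds $k$, and their sum is at least $d^2/2$. Summing over $v$ counts every pair twice, which gives the first bound.

For the second bound, write $|T(u,v)|$ as $2$ plus the number of further points in $T(u,v)$. In every triple, two of the three pairs have the remaining point in their cluster. The distance of each of these pairs is at most the diameter of the triple. □

The third tool is Dasgupta's bound for the path [Das16]. We prove it with the counting method of [CC17].

**Lemma 2.** *If $u_1,\dots,u_N$ are distinct leaves of a tree, then $\sum_{t<N}|T(u_t,u_{t+1})|\ge N\ln N$.*

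*Proof.* For $s\ge1$, the maximal clusters of size at most $s$ partition the leaves. The sequence changes its part at least $N/s-1$ times, and $|T(u_t,u_{t+1})|>s$ at every change. For $s=0$ this inequality holds for all $N-1$ values of $t$. So the sum is at least $N-1+\sum_{s=1}^N(N/s-1)\ge N\ln N$. □

### 3.2 A family of hard inputs

Consider a wide gap with many points directly on both sides. A narrow kernel does not reach across it and considers it a very cheap cut. A wider kernel considers it a very expensive cut. Our inputs contain gaps of many widths, arranged so that each kernel has its own supply of cheap gaps while every gap is expensive for some kernel.

Let $N=2^K$ be large and let lengths $L_0,L_1,\ldots\ge1$ be given. We place intervals of length $1/(2N)$, called *sites* $1,\dots,N$, from left to right. For $1\le t<N$, *link* $t$ is the space between sites $t$ and $t+1$. Its *type* is the largest $i$ such that $2^i$ divides $t$. A link of type $i$ has length $L_i$.

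Let $q_i=\lceil2^{i/4}\rceil$. Site $t$ contains $m_t=q_i$ distinct points, where $i$ is the largest type of a link next to it. There are $N/2^{i+1}$ links of type $i<K$, so

$$N\le n\le\sum_t m_t^3\le\sum_i\frac N{2^i}\,q_i^3=O(N).\tag{1}$$

In particular, it suffices to prove our lower bounds for these input sizes. For every set $I$ of sites, Hölder's inequality gives

$$\Big(\sum_{I}m_t\Big)^3\le|I|^2\sum_Im_t^3,\qquad\Big(\sum_Im_t\Big)\Big(\sum_Im_t^2\Big)\le|I|\sum_Im_t^3.\tag{2}$$

**Lemma 3.** *Let $f_j$ be finitely many kernels, let $p_j\ge0$, and let $c>0$. Suppose that*

$$2^{i/2}\sum_jp_jf_j(L_i+1/N)\ge c\qquad\text{for all }0\le i<K.$$

*Then every tree satisfies $\sum_jp_j\mathcal F^-_{f_j}(\mathcal T)\ge cN\ln N$. Consequently, if a possibly random tree is $\rho$-universal for these kernels, then*

$$\rho\sum_jp_j\mathrm{OPT}_{f_j}\ge cN\ln N.$$

*Proof.* Choose a point $u_t$ from each site, independently and uniformly. Let $u,v$ lie in the two sites next to a link of type $i$. Their distance is at most $L_i+1/N$. Both are chosen with probability at most

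$$q_i^{-2}\le2^{-i/2}\le\frac1c\sum_jp_jf_j(|u-v|).$$

Therefore $\sum_jp_j\mathcal F^-_{f_j}(\mathcal T)\ge c\cdot\mathbb E\sum_{t<N}|T(u_t,u_{t+1})|$, and Lemma 2 applies. □

Next we construct a cheap tree for a single kernel.

**Lemma 4.** *Let $\alpha>2$ and suppose $L_i\le2^{i/4}$ for all $i$. For a kernel $f$ put*

$$\Phi=\sum_{d=1}^\infty d\,f(d),\qquad\lambda_i=2^{i/2}\sup_{x\ge L_i}f(x)\,(x/L_i)^\alpha.$$

*For every integer $J\ge1$,*

$$\mathrm{OPT}_f=O\Big(N\Big(1+J\Phi+\sum_{i\ge J}\lambda_i\Big)\Big),$$

*where the constant depends only on $\alpha$.*

*Proof.* We build the tree from the top in three stages.

*Stage 1.* For $i=K-1,\dots,J$ we cut all links of type $i$. This stage is empty if $J\ge K$. Such a link $t$ is the middle link of a current cluster with $2^{i+1}$ sites and $M\ge2^{i+1}$ points.

Let $\varphi(a)=\min\{1,L_i/(a+1)\}^{\alpha/2}$. Points in sites $t-a$ and $t+1+b$ have distance at least $\max\{L_i,a+1,b+1\}$. Their similarity is therefore at most $\lambda_i2^{-i/2}\varphi(a)\varphi(b)$. We split the sum $\sum_{a=0}^{2^i-1}m_{t-a}\varphi(a)$ into three parts.

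- The term $a=0$ equals $q_i\le2\cdot2^{i/4}$.
- The term $a=2^i-1$ is at most $ML_i/2^i\le2^{i/4}M/2^i$.
- For $1\le e<2^i$, links $t-e$ and $e$ have the same type. Hence $\sum_{a=1}^Am_{t-a}\le2\sum_h(A+1)2^{-h}q_h=O(A)$ for $1\le A\le2^i-2$. Since $\varphi$ is non-increasing, partial summation bounds the remaining terms by $O(\sum_a\varphi(a))$. This is $O(L_i)=O(2^{i/4})$ because $\alpha>2$.

The sum is thus $O(2^{i/4}M/2^i)$, and the same holds to the right of the link. So the cut has weight $O(\lambda_iM^2/4^i)$ and cost $O(\lambda_iM^3/4^i)$. By (2) and (1), all cuts of type $i$ together cost $O(\lambda_iN)$.

*Stage 2.* Every cluster now has at most $2^J$ sites. In a cluster with site set $I$, $|I|\ge2$, at least $|I|/4$ links leave at most $2|I|/3$ sites on each side. We cut the lightest of them and recurse. The weights of the cuts at all links of $I$ add up to at most

$$\sum_{t<t'\text{ in }I}(t'-t)f(t'-t)\,m_tm_{t'}\le\Phi\sum_Im_t^2.$$

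By (2), the chosen cut costs at most $4\Phi\sum_Im_t^3$. By (1), each of the $O(J)$ levels of the recursion costs $O(\Phi N)$.

*Stage 3.* Arbitrary trees inside the sites cost at most $\sum_tm_t^3=O(N)$. □

### 3.3 Two kernels can be incompatible

**Theorem 5.** *There are two kernels $f_0,f_1$ and arbitrarily large inputs such that $\mathrm{OPT}_{f_0}$ and $\mathrm{OPT}_{f_1}$ are $O(n)$, while every tree has*

$$\mathcal F^-_{f_0}(\mathcal T)+\mathcal F^-_{f_1}(\mathcal T)=\Omega(n\log n).$$

*The price of $\{f_0,f_1\}$ is $\Omega(\log n)$.*

*Proof.* Let $L_i=2-1/(i+1)$. For $K\ge5$ and $i<K$ we have $L_i+1/N<L_{i+1}$. For $j\in\{0,1\}$ and every $k\ge1$ with $k\equiv j\pmod2$, set

$$f_j(x)=2^{-(k+1)^2/2}\qquad\text{for }L_{k^2}\le x<L_{(k+2)^2}.$$

Let $f_j$ be $1$ before the first of these intervals and $0$ on $[2,\infty)$. Then only points in equal or adjacent sites have positive similarity.

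For $i<4$ we have $f_0(L_i+1/N)=1$. Every other $i$ satisfies $(k+1)^2\le i<(k+2)^2$ for some $k\ge1$, and then $2^{i/2}f_j(L_i+1/N)\ge1$ for $j\equiv k$. So Lemma 3 applies with $p_0=p_1=c=1$.

It remains to bound $\mathrm{OPT}_{f_j}$. We go through the values $k\equiv j$ in decreasing order and cut all links of type $k^2$. A cluster without a link of type $h$ has at most $2^{h+1}$ sites. Hence every cluster has at most $2^{(k+2)^2+1}$ sites when we reach $k$.

In one round, each cluster that still contains links of type $k^2$ is cut at a median one. After $O(k^2)$ rounds none is left. Each such cut has weight $q_{k^2}^2\,2^{-(k+1)^2/2}\le4\cdot2^{-k}$, so a round costs at most $4n2^{-k}$. The total is $O(n\sum_kk^22^{-k})=O(n)$.

The remaining clusters have at most $32$ sites. By (2) and (1), arbitrary trees on them cost $O(N)$ in total. □

### 3.4 Fast decay makes the bandwidth matter

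The two kernels above were tailored to the input. We now show that the same loss occurs for every fixed kernel whose tail is polynomially lighter than the inverse square.

**Theorem 6.** *Let $f$ be a kernel that is positive at some $x>0$ and satisfies $f(x)=O(x^{-\alpha})$ for some $\alpha>2$. Then the family $\{f(\cdot/\sigma):\sigma>0\}$ has price $\Omega(\log n)$.*

*Proof.* After rescaling we have $f(2)>0$ and $f(x)\le Ax^{-\alpha}$ for all $x>0$, with a constant $A$. Choose $\beta$ with $1/(2\alpha)<\beta<1/4$, and let $\theta=\alpha\beta-1/2>0$. Put

$$L_i=2^{\beta i},\qquad f_j(x)=f(x/L_j),\qquad p_j=2^{-j/2}\qquad(0\le j<K).$$

The term $j=i$ shows that Lemma 3 applies with $c=f(2)$.

Now apply Lemma 4 to $f_j$. We have

$$\Phi\le\sum_d d\min\{1,A(L_j/d)^\alpha\}=O(L_j^2),\qquad\lambda_i\le2^{i/2}A(L_j/L_i)^\alpha=A\,2^{\alpha\beta j-\theta i}.$$

For $J=1+\lceil\alpha\beta j/\theta\rceil$ we get $\sum_{i\ge J}\lambda_i=O(1)$, and so $\mathrm{OPT}_{f_j}=O((j+1)2^{2\beta j}N)$. Therefore

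$$\sum_jp_j\mathrm{OPT}_{f_j}=O\Big(N\sum_j(j+1)\,2^{-(1/2-2\beta)j}\Big)=O(N).$$

Lemma 3 gives $\rho=\Omega(\log N)$. □

For the Gaussian kernel, an arbitrarily small uncertainty is enough.

**Theorem 7.** *For any fixed $0<\sigma_1<\sigma_2$, the family of Gaussian kernels with bandwidth in $[\sigma_1,\sigma_2]$ has price $\Omega(\log n)$.*

*Proof.* After scaling the line, the kernels are $e^{-\tau x^2}$ with $\tau\in[1,1+\varepsilon]$ for some $\varepsilon>0$. All constants may depend on $\varepsilon$. Let $\kappa=(\ln2)/2$, so that $2^{i/2}=e^{\kappa i}$. Define $L_i$ by

$$L_i^2=\max\{1,\kappa i-\sqrt i\}.$$

Then $1\le L_i\le2^{i/4}$. Fix $i_0\ge1$ such that all $i\ge i_0$ satisfy $\kappa i-\sqrt i\ge\max\{2,3\kappa i/4\}$ and $1/(2\kappa\sqrt i)\le\varepsilon$. For $i_0\le j<K$ put

$$\tau_j=1+\frac1{2\kappa\sqrt j},\qquad f_j(x)=e^{-\tau_jx^2},\qquad p_j=e^{-\sqrt j/2}.$$

For $i\ge i_0$ we have

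$$2^{i/2}f_j(L_i)=\exp\Big(\sqrt i-\frac{L_i^2}{2\kappa\sqrt j}\Big).\tag{3}$$

For $i=j$ this is at least $1/p_j$, because $L_j^2\le\kappa j$. Replacing $L_i$ by $L_i+1/N$ loses a factor of at most $e^{3(1+\varepsilon)}$, because $L_i\le N$. For the finitely many types $i<i_0$, the term $j=i_0$ is at least a positive constant. So Lemma 3 applies with a constant $c>0$.

Now apply Lemma 4 to $f_j$ with $\alpha=3$ and $J=16j$. We have $\Phi=O(1)$. The function $x^3f_j(x)$ decreases for $x^2\ge2$, so $\lambda_i$ equals (3) for $i\ge J$. For these $i$,

$$\frac{L_i^2}{2\kappa\sqrt j}\ge\frac{3i}{8\sqrt j}\ge\frac32\sqrt i,$$

and thus $\lambda_i\le e^{-\sqrt i/2}$. It follows that $\mathrm{OPT}_{f_j}=O(jN)$. Since $\sum_jje^{-\sqrt j/2}$ converges, Lemma 3 gives $\rho=\Omega(\log N)$. □

### 3.5 In the plane the price is polynomial

**Theorem 8.** *For points in the Euclidean plane, the family $\{b_{1.1},b_{1.3}\}$ has price $\Omega(n^{1/6})$.*

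*Proof.* Let $a\ge4$ be a power of $4$ and let $k=a^3$. Choose $y_1<\dots<y_k$ with $y_{t+1}-y_t=1.2$ if $t\equiv a/2\pmod a$, and $y_{t+1}-y_t=1$ otherwise. The sites are the grid positions $(y_s,y_t)$, and links join neighbours in the grid.

A site is *heavy* if it is an end of a link of length $1.2$. We put $\sqrt a$ points within distance $0.01$ of each heavy site, and one point at each other site. Only equal or linked sites contain pairs at distance at most $1.3$. A rectangle of at most $a\times a$ sites contains $O(a^2)$ points and $O(a^2)$ such pairs. Hence $n=\Theta(k^2)$, and any tree on such a rectangle costs $O(a^4)$.

For $b_{1.1}$ we first cut all long links at no cost. This gives $\mathrm{OPT}_{b_{1.1}}=O(k^2a^2)=O(k^3/a)$.

For $b_{1.3}$ we repeatedly divide the grid into quarters until the squares have side $a$. A middle line of a square of side $h\ge2a$ crosses $h$ links. Only $O(h/a)$ of them have heavy ends, so the line separates $O(h)$ similar pairs. Quartering this square costs $O(h^3)$. Summing over all squares gives $\mathrm{OPT}_{b_{1.3}}=O(k^3+k^2a^2)=O(k^3)$.

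Now fix any tree and choose a uniformly random point at each site. Some cluster contains between one third and two thirds of the chosen points. At least $k/4$ links have exactly one chosen point in this cluster. Otherwise more than $3k/4$ rows and at least one column would contain no such link, and all these rows would lie on the same side. So the values $|T(u,v)|$ of the linked chosen pairs sum to at least $k^3/12$.

A pair across a long link is chosen with probability $1/a$. Taking expectations gives

$$\mathcal F^-_{b_{1.1}}(\mathcal T)+\frac1a\,\mathcal F^-_{b_{1.3}}(\mathcal T)\ge\frac{k^3}{12}.$$

For a $\rho$-universal tree the left side is $O(\rho k^3/a)$. Hence $\rho=\Omega(a)=\Omega(n^{1/6})$. □

## 4 Algorithm

We return to the line. Section 3 shows that a long gap can be a bad cut if many points are close to it. Our algorithm therefore cuts at the longest gap near the middle that is not crowded at any scale.

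Let $S=\{x_1<\dots<x_s\}$. *Gap* $g$ is the space between $x_g$ and $x_{g+1}$. It is *$\delta$-clear* if

$$x_j-x_i\ge(j-i)\,\delta\qquad\text{for all }1\le i\le g<j\le s.$$

**Algorithm 1:** ClearCut($S$)

```
Input: points x_1 < ... < x_s
Output: laminar tree
1  if s = 1 then return the leaf x_1
2  a = ⌈s/3⌉,  b = s + 1 − a
3  ℓ = x_b − x_a,  δ = ℓ/(8s)
4  g = a longest δ-clear gap with a ≤ g < b
5  return {ClearCut(x_1,...,x_g), ClearCut(x_{g+1},...,x_s)}
```

We call $x_a,\dots,x_b$ the *middle points*. There are $m=b-a\ge s/4$ *middle gaps* between them. Each of these leaves at most $2s/3$ points on either side.

**Lemma 9.** *The gap $g$ in line 4 exists, and at least $s/6$ gaps of $S$ are no longer than it.*

*Proof.* We use the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality. Every gap that is not clear lies in an interval $[x_i,x_j]$ of length less than $(j-i)\delta$. Take a minimal family of such intervals that covers these gaps. By minimality, no gap lies in three of the intervals. So the gaps that are not clear have total length at most $2s\delta=\ell/4$.

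The clear middle gaps thus have total length at least $3\ell/4$. Hence $g$ exists and has length at least $3\ell/(4m)$. Longer middle gaps are not clear, so there are at most $m/3$ of them. This leaves at least $2m/3\ge s/6$ gaps. □

### 4.1 Runtime

**Theorem 10.** *ClearCut can be implemented with $O(n\log n)$ arithmetic operations and comparisons.*

*Proof.* We sort the input once. Gap $g$ is clear exactly if $\max_{i\le g}(x_i-i\delta)\le\min_{j>g}(x_j-j\delta)$. All prefix maxima and suffix minima are computed in $O(s)$ steps, and the recursion has depth $O(\log n)$. □

### 4.2 Correctness

The main step is that the chosen gap is cheap for every radius at the same time.

**Lemma 11.** *Let $c_r$ be the number of pairs of $S$ at distance at most $r$ that are separated by $g$. Then $s\,c_r=O(\Delta_r(S))$ for all $r\ge0$, with an absolute constant.*

*Proof.* Assume $c_r>0$ and put $z=\min\{s,rs/\ell\}$. At most $k$ separated pairs $x_i,x_j$ have $j-i=k$, and their distance is at least $k\delta$. Hence

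$$c_r\le\min\{s^2,(r/\delta)^2\}\le64z^2.$$

It suffices to show $\Delta_r(S)\ge sz^2/1536$. Since $c_r>0$, gap $g$ has length at most $r$. By Lemma 9, at least $s/6$ points have positive degree. This settles the case $z\le16$.

Let $z>16$. Partition $[x_a,x_b]$ into $\lceil\ell/r\rceil\le2s/z$ intervals of length at most $r$. Points in the same interval are within distance $r$ of each other. By the Cauchy–Schwarz inequality, the average degree of the middle points is at least

$$\frac{m+1}{2s/z}-1\ge\frac z8-1\ge\frac z{16}.$$

A second application of the inequality gives $\Delta_r(S)\ge(s/4)(z/16)^2$. □

**Theorem 12.** *The tree $\mathcal T=\mathrm{ClearCut}(V)$ is $O(\log n)$-universal for the family of all kernels.*

*Proof.* The clusters $S$ at one depth are disjoint, so their values $\Delta_r(S)$ add up to at most $\Delta_r(V)$. By Lemmas 11 and 1 there is an absolute constant $C$ with

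$$\mathcal F^-_{b_r}(\mathcal T)\le C\log n\cdot\mathrm{OPT}_{b_r}\qquad\text{for all }r.$$

On the finitely many distances in $V$, any kernel $f$ agrees with a combination $\sum_k\mu_kb_{r_k}$ with $\mu_k\ge0$. If $\mathcal T^*$ is optimal for $f$, then

$$\mathcal F^-_f(\mathcal T)=\sum_k\mu_k\mathcal F^-_{b_{r_k}}(\mathcal T)\le C\log n\sum_k\mu_k\mathcal F^-_{b_{r_k}}(\mathcal T^*)=C\log n\cdot\mathrm{OPT}_f.\qquad\square$$

The same tree shows that the exponent $2$ in Theorem 6 cannot be lowered.

**Theorem 13.** *For every fixed $0\le\alpha<2$, the tree $\mathrm{ClearCut}(V)$ is $O(1)$-universal for the family of kernels $f$ for which $x^\alpha f(x)$ is non-decreasing.*

*Proof.* Splitting the clusters with fewer than $12$ points costs at most $12\sum_{u<v}f(v-u)$ in total. Consider a cluster $S$ with $s\ge12$ points. For $1\le k\le s$ we have $f(k\delta)\le(8s/k)^\alpha f(\ell)$. Since the chosen gap is clear, splitting $S$ costs at most

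$$s\sum_{k=1}^sk\,f(k\delta)\le s\,(8s)^\alpha f(\ell)\sum_{k=1}^sk^{1-\alpha}=O(s^3f(\ell)).$$

Divide the middle points into three consecutive groups of at least $s/24$ points each. Charge the cost evenly to the triples $u<z<v$ with one point from each group. Each triple receives $O(f(\ell))=O(f(v-u))$.

If a triple is charged by $S$, then $s/24\le|V\cap[u,v]|\le s$. The clusters containing the triple form a chain in which each has at most two thirds of the size of its parent. So each triple is charged $O(1)$ times. The second bound of Lemma 1 completes the proof. □

**Corollary 14.** *On the line, the family of all kernels and the families in Theorems 5, 6 and 7 have price $\Theta(\log n)$. The family $\{1/(1+(x/\sigma)^\alpha):\sigma>0\}$ has price $\Theta(1)$ for $0<\alpha<2$ and $\Theta(\log n)$ for $\alpha>2$.*

For the boundary case $\alpha=2$, the Cauchy kernel, we have proved only the upper bound $O(\log n)$. We also do not know the exact exponent in the plane.

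## References

[CC17] Moses Charikar and Vaggos Chatziafratis: Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017. arXiv:1609.09548.

[CCNY19] Moses Charikar, Vaggos Chatziafratis, Rad Niazadeh, and Grigory Yaroslavtsev: Hierarchical clustering for Euclidean data. *AISTATS*, 2019. arXiv:1812.10582.

[Das16] Sanjoy Dasgupta: A cost function for similarity-based hierarchical clustering. *STOC*, 2016. arXiv:1510.05043.

[GPL19] Debarghya Ghoshdastidar, Michaël Perrot, and Ulrike von Luxburg: Foundations of comparison-based hierarchical clustering. *NeurIPS*, 2019. arXiv:1811.00928.

[Her21] Martin Herold: *Hierarchical Clustering*. Practical course report, Julius-Maximilians-Universität Würzburg, 2021.

[MPG23] Aishik Mandal, Michaël Perrot, and Debarghya Ghoshdastidar: A revenue function for comparison-based hierarchical clustering. *Transactions on Machine Learning Research*, 2023. arXiv:2211.16459.

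[WW20] Dingkang Wang and Yusu Wang: An improved cost function for hierarchical cluster trees. *Journal of Computational Geometry*, 2020.
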